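\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Slide Statistics And Hausdorff Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ralph defined the slide statistics $\rho_1,\rho_2,\dots$ of a sample, evaluated $\rho_1$ and proved that $\rho_1\geq 0$. We replace this bound by the sharp inequality $\rho_1(X)\geq 1/\dim_H K$, where $X$ is any atomless random variable in a separable metric space for which $\rho_1(X)$ exists and $K$ is any Borel set of positive probability. The finite dimensions at which equality can hold are exactly the real numbers that are at least $1$, and in $\R^N$ they are exactly $1,\dots,N$. Away from these values there is a gap that is uniform over all distributions. In particular, $1/\rho_1$ cannot converge to the dimension of the Cantor set or the Sierpinski triangle under independent sampling. We also give a formula for every $\rho_n$, find its limit for a wide class of densities, prove Ralph's three numbered conjectures and show that his proposed value $4/\pi$ for the normal distribution is too large.
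\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

We show that the first slide statistic of a random sample is bounded below by the reciprocal of the dimension of its source, and we find the dimensions for which this bound can be attained. The slide statistics $\rho_n(U)$ of a finite set $U$ were introduced by Ralph \cite{R14,R15} as scale invariant summaries of its nearest neighbour distances. His Genial Entropy Inequality gives $\rho_1(U)\geq0$, and he obtained a closed formula for $\rho_1(U)$. The bound $0$ is attained by equally spaced points, but simulations led him to conjecture that the large sample limit $\rho_1(X)$ is at least $1$ for every continuous real-valued $X$. They also suggested that $1/\rho_1$ tends to the Hausdorff dimension for cubes, the Cantor set and the Sierpinski triangle, and he asked how $1/\rho_1$ is related to dimension in general.

Our main results answer this question for independent samples. Since the limit $\rho_1(X)$ is not known to exist in general, we use an upper limit $\rho^*(X)$ that agrees with it whenever it does. Let $X$ be an atomless random variable in a separable metric space with $\rho^*(X)<\infty$. Theorem~\ref{T:dim} says that the lower local dimension of the law of $X$ is almost everywhere equal to a constant $\alpha$ and that
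\[
\rho^*(X)\ \geq\ \frac1\alpha\ \geq\ \frac1{\dim_H K}\qquad\text{whenever }\PP(X\in K)>0 .
\]
No density, moment or doubling assumption is needed. Theorem~\ref{T:gap} improves this to $\rho^*(X)\geq(1+\delta)/\alpha$ when $\alpha\leq1-\varepsilon$, and also when $X$ lies in $\R^N$ and $\alpha$ is at least $\varepsilon$ away from $\{1,\dots,N\}$. Here $\delta>0$ depends only on $\varepsilon$ and, in the second case, $N$. Equality is attained at all the remaining finite dimensions. Thus $1/\rho_1$ is an inconsistent estimator of every non-integer Hausdorff dimension in Euclidean space, whichever atomless distribution is used for sampling.

Nearest neighbour distances were used to study dimension by Badii and Politi \cite{BP} and by Cutler and Dawson \cite{CD1,CD2}, and we use their idea that dimension governs the rate at which these distances shrink as the sample grows. The statistic $\rho_1$ is scale invariant and only sees their spread at one sample size, so our task is to bound that rate by the spread. By assuming an exact power law for the mass of a ball, Sakhr and Nieminen \cite{SN} derived a Weibull law for the distances on self-similar sets, and that law corresponds to $\rho_1=1/\alpha$. On the other hand, del Amo, Datseris and Holland \cite{ADH} have examined fractal examples in which a failure of regular variation spoils estimators of local dimension. The geometric input for our Euclidean gap is Marstrand's density theorem \cite{Mar}, which we reach by the blow-up method familiar from the theory of tangent measures \cite{Mat}.

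In Section~\ref{S:genial} we extend the Genial Entropy Inequality to products and evaluate all the slide derivatives. The dimension inequality is proved in Section~\ref{S:dim} and the gap in Section~\ref{S:gap}. In Section~\ref{S:density} we find the slide numbers of a density, which gives the cases of equality. Section~\ref{S:app} treats fractals and the normal distribution.

\section{The Genial Entropy and the Slide Derivatives}\label{S:genial}

We begin with the definitions from \cite{R15}. Throughout the paper, $\eta(s)=-s\ln s$ on $[0,1]$ with $\eta(0)=0$, and monotonicity is meant in the weak sense.

\begin{definition}\label{D:slide}
The genial entropy of a decreasing probability density $f$ on $(0,1)$ is $G(f)=-1-\int_0^1 f\ln(xf)\,dx$. For a positive decreasing $f$ on $(0,1)$, put $A(t)=\int_0^1f^t\,dx$ and $\sigma_f(t)=G(f^t/A(t))$. The slide derivative $\psi_n(f)$ is the $n$th right derivative of $\sigma_f$ at $0$. If a set $U$ of $k\geq2$ points has nearest neighbour distances $d_1\geq\dots\geq d_k>0$, then $\rho_n(U)=\psi_n(f)$, where $f=d_i$ on $[(i-1)/k,i/k)$.
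\end{definition}

The Genial Entropy Inequality \cite[Theorem 2]{R15} states that $G\geq0$. For the densities in the next proposition, it is the special case $f_1=1$. The proposition is an analogue of the inequality of Rao, Chen, Vemuri and Wang \cite{RCVW} for the cumulative residual entropy of an independent sum.

\begin{proposition}\label{P:product}
Let $f_1,f_2$ be positive decreasing densities on $(0,1)$ with finite differential entropy. Let $f$ be the decreasing function on $(0,1)$ that has the same distribution as $F(x,y)=f_1(x)f_2(y)$ on $(0,1)^2$. Then $G(f)\geq\max(G(f_1),G(f_2))$.
\end{proposition}

\begin{proof}
The integrals below converge by the inequality $uv\leq u\ln u-u+e^v$ with $v=-\frac12\ln x$. Let $L=\ln(f_2(y)/x)$. The set $\{L>s\}$ has area at most $e^{-s}$, so the integral of $L$ over a set of area $a$ is at most $\int_0^\infty\min(a,e^{-s})\,ds=-\int_0^a\ln x\,dx$. Applying this to the sets $\{F>u\}$ and integrating in $u$ gives $\iint FL\leq-\int f\ln x\,dx$. Therefore $G(f)\geq-1+\iint F(L-\ln F)=G(f_1)$, and the other bound follows by symmetry.
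\end{proof}

To evaluate the slide derivatives we need the polynomial that expresses a cumulant in terms of moments,
\[
P_n(a_1,\dots,a_n)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{J\in\mathcal P}a_{|J|},
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$. For $g\in L^q(0,1)$ with $q>n$, set $a_j=\int_0^1g^j\,dx$, $b_j=\int_0^1\eta'g^j\,dx$ and
\[
\Lambda_n(g)=\sum_{j=1}^nb_j\frac{\partial P_n}{\partial a_j}(a_1,\dots,a_n)-(n-1)P_n(a_1,\dots,a_n).
\]
Every power of $\eta'(x)=-1-\ln x$ is integrable, so $\Lambda_n$ is continuous on $L^q$ by H\"older's inequality.

\begin{theorem}\label{T:formula}
Let $g$ be decreasing on $(0,1)$ with $\int_0^1e^{t|g|}dx<\infty$ for some $t>0$. Then $\psi_n(e^g)=\Lambda_n(g)$ for all $n\geq1$. In particular, $\rho_n(U)$ is the value of the expression for $\Lambda_n$ at
\[
a_j=\frac1k\sum_{i=1}^ky_i^j,\qquad b_j=\sum_{i=1}^k\Big(\eta\big(\tfrac ik\big)-\eta\big(\tfrac{i-1}k\big)\Big)y_i^j,
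\]
where $y_i=\ln d_i-\frac1k\sum_l\ln d_l$. The first three values are
\[
\rho_1=b_1,\qquad\rho_2=b_2-a_2,\qquad\rho_3=b_3-3a_2b_1-2a_3 .
\]
\end{theorem}

\begin{proof}
The functions $A(t)=\int e^{tg}$ and $B(t)=\int\eta'e^{tg}$ are analytic near $0$, with $A(0)=1$ and $B(0)=0$. Expanding the logarithm in Definition~\ref{D:slide} gives
\begin{equation}\label{E:sigma}
\sigma_{e^g}(t)=\frac{B(t)}{A(t)}+\ln A(t)-t(\ln A)'(t).
\end{equation}
By Fa\`a di Bruno's formula, the $n$th derivative of $\ln(A+sB)$ at $t=0$ is $P_n(a_1+sb_1,\dots,a_n+sb_n)$. Differentiating in $s$ at $0$ gives the $n$th derivative of $B/A$. The other two terms of \eqref{E:sigma} contribute $(1-n)P_n(a_1,\dots,a_n)$. Finally, \eqref{E:sigma} does not change when a constant is added to $g$, so we may centre the numbers $\ln d_i$, which makes $a_1=0$.
\end{proof}

By \eqref{E:sigma} and approximation by bounded functions, $\Lambda_n(cg+c')=c^n\Lambda_n(g)$ for decreasing $g\in L^q$ and $c>0$.

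\begin{corollary}\label{C:rho2}
The formula for $\rho_2$ in \cite[Conjecture 1]{R15} is correct.
\end{corollary}

\begin{proof}
Summation by parts in $b_2$ gives
\[
\rho_2(U)=\frac1k\sum_{i=1}^{k-1}i\ln i\,(y_{i+1}^2-y_i^2)+(a_2-y_k^2)\ln k-a_2 .
\]
The conjectured formula is written in terms of $S_1=\sum\ln d_i$, $S_2=\sum(\ln d_i)^2$ and $S_3=\sum(\ln(d_i/d_k))^2$. It reduces to the one above on substituting $2S_1-k\ln(d_id_{i+1})=-k(y_i+y_{i+1})$, $S_1-k\ln d_k=-ky_k$, $S_3=k(a_2+y_k^2)$ and $kS_2-S_1^2=k^2a_2$.
\end{proof}

For decreasing $g\in L^q$ with $q>1$, the set $\{g>y\}$ is an interval starting at $0$. Writing $g(x)=\int_\R(1_{g(x)>y}-1_{y<0})\,dy$ and using $\int_0^1\eta'=0$, we get
\begin{equation}\label{E:cre}
\Lambda_1(g)=\int_\R\eta\big(|\{g>y\}|\big)\,dy .
\end{equation}
So $\rho_1(U)$ is the cumulative residual entropy \cite{RCVW}, taken over the whole line, of the numbers $\ln d_i$. The next two sections use $\rho_1$ in this form.

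\section{The Dimension Inequality}\label{S:dim}

From now on, $X$ takes values in a separable metric space and its law $\mu$ has no atoms. Let $X_1,X_2,\dots$ be independent copies of $X$, let $U_k=\{X_1,\dots,X_k\}$ and let $d_i$ be the distance from $X_i$ to its nearest neighbour in $U_k$. Balls $B(x,r)$ are closed. As in \cite{R15}, $\rho_n(X)$ is the limit in probability of $\rho_n(U_k)$ if there is one.

\begin{definition}\label{D:upper}
The upper slide number of $X$ is
\[
\rho^*(X)=\inf\Big\{c:\liminf_{k\to\infty}\PP(\rho_1(U_k)\leq c)>0\Big\}\in[0,\infty].
\]
\end{definition}

If $\rho_1(X)$ exists then it equals $\rho^*(X)$. In all cases Fatou's lemma gives $\limsup_k\rho_1(U_k)\geq\rho^*(X)$ almost surely, so our lower bounds also apply to this pathwise upper limit.

We will follow the distribution of the $\ln d_i$ as the sample grows. For $t\geq0$ and $y\in\R$, define
\[
\xi(t,y)=\big(1-\mu(B(X,e^y))\big)^{e^t},\qquad S(t,y)=\E\,\xi(t,y).
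\]
In the variable $y$, the function $S$ is right continuous and decreases from $1$ to $0$. Let $\widehat S(t,y)$ be the proportion of points of $U_k$ with $\ln d_i>y$, where $k=\lfloor e^t\rfloor+1$. Then $\rho_1(U_k)=\int\eta(\widehat S(t,y))\,dy$ by \eqref{E:cre}, and $\E\widehat S=S$ when $e^t$ is an integer. Since $\partial_t\xi=-\eta(\xi)$ and $\eta(s)+s^2/2$ is concave on $[0,1]$, Jensen's inequality gives our basic estimate
\begin{equation}\label{E:jensen}
0\leq-\partial_tS=\E\,\eta(\xi)\leq\eta(S)-\tfrac12\Var\xi .
\end{equation}
For $0<s<1$, let $q_t(s)=\min\{y:S(t,y)\leq s\}$. The median $m(t)=q_t(1/2)$ is decreasing in $t$, and we put
\[
\kappa=\limsup_{t\to\infty}\frac{-m(t)}t\ \geq0 .
\]
The plan is to show that $\kappa\leq\rho^*(X)$ and that $1/\kappa$ is the local dimension. First we compare $\widehat S$ with $S$.

\begin{lemma}\label{L:GC}
As $t\to\infty$, $\sup_y|\widehat S(t,y)-S(t,y)|\to0$ in probability.
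\end{lemma}

\begin{proof}
Since $|\partial_tS|\leq1$, we may assume $e^t=k-1$. Write $r=e^y$, $p_i=\mu(B(X_i,r))$ and $\omega(r)=\PP(\dist(X_1,X_2)\leq2r)$. When $\dist(X_1,X_2)>2r$ the two balls are disjoint, and $1-p_1-p_2\leq(1-p_1)(1-p_2)$. Hence
\[
\PP(d_1>r,\ d_2>r)\leq\omega(r)+\big(\E(1-p_1)^{k-2}\big)^2\leq\omega(r)+S(t,y)^2+\frac2{k-1},
\]
where we used $p(1-p)^{k-2}\leq1/(k-1)$. For any $y_0$, it follows that $\Var\widehat S(t,y)\leq\omega(e^{y_0})+3/(k-1)$ when $y\leq y_0$, while $\Var\widehat S(t,y)\leq S(t,y_0)$ when $y\geq y_0$. By separability, almost every point lies in the support of $\mu$, so $S(t,y_0)\to0$ as $t\to\infty$. Also $\omega(r)\to0$ as $r\to0$, because $\mu$ has no atoms. Thus $\sup_y\Var\widehat S(t,y)\to0$, and the same holds for the left limits in $y$ by bounded convergence.

Fix an integer $l\geq2$. By monotonicity, $\sup_y|\widehat S-S|$ exceeds by at most $1/l$ the largest discrepancy between the values or left limits at the points $q_t(i/l)$, $0<i<l$. Chebyshev's inequality completes the proof.
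\end{proof}

For $0<\varepsilon<1/2$, let $\eta_\varepsilon>0$ be the minimum of $\eta$ on $[\varepsilon,1-\varepsilon]$ and set
\[
I_\varepsilon(t)=\{y:\varepsilon<S(t,y)<1-\varepsilon\},\qquad Q_\varepsilon(t)=-\int_{I_\varepsilon(t)}\partial_tS(t,y)\,dy .
\]
This truncation is what allows us to avoid moment assumptions.

\begin{lemma}\label{L:speed}
Suppose $\rho^*(X)<\infty$ and fix $0<\varepsilon<1/2$. Then
\begin{gather}
\limsup_{t\to\infty}\int_{I_\varepsilon(t)}\eta(S(t,y))\,dy\leq\rho^*(X),\label{E:trunc}\\
\int_0^TQ_\varepsilon(t)\,dt=-(1-2\varepsilon)m(T)+O(1)\quad\text{as }T\to\infty.\label{E:speed}
\end{gather}
Consequently $\kappa\leq\rho^*(X)$.
\end{lemma}

\begin{proof}
Let $c>\rho^*(X)$ and $\theta>0$. By Definition~\ref{D:upper}, Lemma~\ref{L:GC} and the uniform continuity of $\eta$, for each large $t$ there is a sample with $\int\eta(\widehat S)\,dy\leq c$ and $\sup_y|\eta(\widehat S)-\eta(S)|\leq\theta\eta_\varepsilon$. For this sample $(1-\theta)\eta(S)\leq\eta(\widehat S)$ on $I_\varepsilon(t)$, and \eqref{E:trunc} follows.

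Tonelli's theorem and the substitution $s=S(t,y)$ for fixed $y$ give
\[
\int_0^TQ_\varepsilon\,dt=\int_\varepsilon^{1-\varepsilon}\big|\{y:S(T,y)\leq s<S(0,y)\}\big|\,ds=\int_\varepsilon^{1-\varepsilon}\big(q_0(s)-q_T(s)\big)\,ds .
\]
If $\varepsilon<s<1-\varepsilon$, the open interval between $q_T(s)$ and $m(T)$ lies in $I_\varepsilon(T)$. By \eqref{E:trunc}, its length is at most $c/\eta_\varepsilon$ for large $T$, which proves \eqref{E:speed}. Now \eqref{E:jensen}, \eqref{E:trunc} and \eqref{E:speed} give $(1-2\varepsilon)\kappa\leq\rho^*(X)$, and we let $\varepsilon\to0$.
\end{proof}

A median alone would not determine the local dimension, since a different small set of points could be exceptional at each scale. The finiteness of $\rho^*(X)$ makes the measures of these sets summable along a sufficiently dense sequence of scales.

\begin{lemma}\label{L:local}
If $\rho^*(X)<\infty$, then for $\mu$-almost every $x$,
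\[
\liminf_{r\to0}\frac{\ln\mu(B(x,r))}{\ln r}=\frac1\kappa\in(0,\infty].
\]
\end{lemma}

\begin{proof}
Fix $c>\rho^*(X)$ and $0<\theta<1$. Let $H_t$ be the set of $x$ that satisfy at least one of
\[
\mu\big(B(x,e^{m(t)-\theta t})\big)\geq e^{-(1-\theta)t},\qquad\mu\big(B(x,e^{m(t)+\theta t})\big)\leq e^{-(1+\theta)t}.
\]
Take $k=\lfloor e^t\rfloor+1$. Given $X_i=x\in H_t$, the probability that $|\ln d_i-m(t)|<\theta t$ is at most $\exp(-e^{\theta t}/2)$ in the first case and $e^{-\theta t}$ in the second. By Markov's inequality, the proportion of indices with $X_i\in H_t$ and $|\ln d_i-m(t)|<\theta t$ is at most $1/(2t)$ with probability tending to $1$. By Chebyshev's inequality, the proportion with $X_i\in H_t$ is at least $\mu(H_t)-1/(2t)$ with probability tending to $1$. On both events,
\begin{equation}\label{E:dev}
\frac1k\sum_i|\ln d_i-m(t)|\geq\theta t\big(\mu(H_t)-1/t\big).
\end{equation}

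For each large $t$, there is therefore a sample satisfying \eqref{E:dev} together with $\rho_1(U_k)\leq c$ and $\sup_y|\widehat S-S|\leq1/4$. It has $\widehat S\leq3/4$ to the right of $m(t)$ and $\widehat S\geq1/4$ to the left. Since $\eta(s)\geq s(1-s)$, the left side of \eqref{E:dev} is
\[
\int_{-\infty}^{m(t)}(1-\widehat S)\,dy+\int_{m(t)}^\infty\widehat S\,dy\leq4\int_\R\eta(\widehat S)\,dy\leq4c .
\]
Hence $\mu(H_t)=O(1/t)$. Put $t_j=j^2$. By the Borel--Cantelli lemma, almost every $x$ lies outside $H_{t_j}$ for all large $j$. Fix such an $x$.

For large $j$ we have $m(t_j)\geq-(\kappa+\theta)t_j$, so $\mu(B(x,e^{-(\kappa+2\theta)t_j}))<e^{-(1-\theta)t_j}$. Since $t_{j+1}/t_j\to1$, the lower limit in the lemma is at least $(1-\theta)/(\kappa+2\theta)$. The same fact and the monotonicity of $m$ give $m(t_j)\leq-(\kappa-\theta)t_j$ for infinitely many $j$. For large such $j$, $\mu(B(x,e^{-(\kappa-2\theta)t_j}))>e^{-(1+\theta)t_j}$. If $2\theta<\kappa$, the lower limit is therefore at most $(1+\theta)/(\kappa-2\theta)$. Now let $\theta\to0$ along a sequence.
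\end{proof}

When $\rho^*(X)<\infty$, we write $\alpha(X)$ for the constant lower local dimension in Lemma~\ref{L:local}. In $\R^N$ this is the usual Hausdorff dimension of $\mu$ \cite[Chapter 10]{F}.

\begin{theorem}\label{T:dim} (The Dimension Inequality)
Let $X$ be an atomless random variable in a separable metric space with $\rho^*(X)<\infty$. Then for every Borel set $K$ with $\PP(X\in K)>0$,
\[
\rho^*(X)\geq\frac1{\alpha(X)}\geq\frac1{\dim_HK}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from Lemmas~\ref{L:speed} and~\ref{L:local}. The second is the mass distribution principle. If $0<s<\alpha(X)$, there are $r_0>0$ and a set $K'\subset K$ of positive measure with $\mu(B(x,r))\leq r^s$ for $x\in K'$ and $r<r_0$. A set of diameter $r<r_0$ that meets $K'$ lies in a ball of measure at most $r^s$. So the $s$-dimensional Hausdorff measure of $K$ is at least $\mu(K')>0$.
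\end{proof}

Taking $K=\R^N$ gives the following result. The case $N=1$ is \cite[Conjecture 3]{R15}, with singular distributions included.

\begin{corollary}\label{C:conj3}
If $X$ is an atomless random variable in $\R^N$ and $\rho_1(X)$ exists, then $\rho_1(X)\geq1/N$.
\end{corollary}

\section{The Dimension Gap}\label{S:gap}

We now ask when Theorem~\ref{T:dim} can be close to an equality. The variance in \eqref{E:jensen} must then be small and the distribution of $\ln d_i$ must move at nearly constant speed. We will show that this forces the masses of most balls, at a suitable scale, to follow a single power law.

In the next two lemmas, $X^{(j)}$ is a sequence of atomless random variables with laws $\mu_j$, possibly in different spaces, such that
\begin{equation}\label{E:near}
0<c_j:=\rho^*(X^{(j)})<\infty\qquad\text{and}\qquad c_j\,\alpha(X^{(j)})\to1 .
\end{equation}

\begin{lemma}\label{L:power}
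Along a subsequence, there are $\lambda_j,r_j>0$ such that for every $u>0$,
\[
\lambda_j\,\mu_j\big(B(X^{(j)},r_ju^{c_j})\big)\to u\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: choosing the scale.} Let $\kappa_j=1/\alpha(X^{(j)})$ and $\varepsilon_l=4^{-l}$. After passing to a subsequence, $\kappa_j/c_j\geq1-\varepsilon_j$. Fix $j$ and use the notation of Section~\ref{S:dim} for $X^{(j)}$. By \eqref{E:trunc}, there is $T_j\geq j$ with
\[
\int_{I_{\varepsilon_j}(t)}\eta(S)\,dy\leq(1+\varepsilon_j)c_j\qquad\text{for }t\geq T_j .
\]
For $1\leq l\leq j$, the function $D_l(t)=1+\varepsilon_j-Q_{\varepsilon_l}(t)/c_j$ is then nonnegative on $[T_j,\infty)$ by \eqref{E:jensen}. Let $T\to\infty$ in such a way that $-m(T)/T\to\kappa_j$. By \eqref{E:speed}, the average of $D_l$ over $[0,T]$ tends to $1+\varepsilon_j-(1-2\varepsilon_l)\kappa_j/c_j\leq4\varepsilon_l$. The average of $\sum_{l=1}^j2^lD_l$ thus has a limit smaller than $4$, so its integral over some interval $[t_j,t_j+1]$ with $t_j\geq T_j$ is at most $4$. Hence
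\[
\int_{t_j}^{t_j+1}D_l(t)\,dt\leq4\cdot2^{-l}\qquad(1\leq l\leq j).
\]
Define $\xi_j(y)=\xi(t_j,m(t_j)+c_jy)$ and
\[
S_j(t,y)=\E\big(\xi_j(y)^{e^t}\big)=S(t_j+t,m(t_j)+c_jy).
\]
Let $\Omega_{j,l}$ be the set of $(t,y)\in[0,1]\times\R$ with $\varepsilon_l<S_j(t,y)<1-\varepsilon_l$. Changing variables in the estimates above and using \eqref{E:jensen}, we obtain
\begin{gather}
\int_\R1_{\Omega_{j,j}}\eta(S_j)\,dy\leq1+\varepsilon_j\qquad(0\leq t\leq1),\label{E:a}\\
\iint_{\Omega_{j,l}}\eta(S_j)\,dy\,dt\geq1-4\cdot2^{-l}\qquad(l\leq j),\label{E:b}\\
\iint_{\Omega_{j,j}}\Var\big(\xi_j(y)^{e^t}\big)\,dy\,dt\leq8\cdot2^{-j}.\label{E:c}
\end{gather}

For fixed $l$, the sets $\Omega_{j,l}$ with $j>l$ are uniformly bounded. Indeed, Jensen's inequality gives
\begin{equation}\label{E:cube}
S_j(0,y)^3\leq S_j(t,y)\leq S_j(0,y)\qquad(0\leq t\leq1),
\end{equation}
so $(t,y)\in\Omega_{j,l}$ implies $(0,y)\in\Omega_{j,l+1}$. Since $S_j(0,\cdot)$ has median $0$, we then have $(0,y')\in\Omega_{j,l+1}$ for all $y'$ strictly between $0$ and $y$. Now \eqref{E:a} gives $|y|\leq2/\eta_{\varepsilon_{l+1}}$.

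\emph{Step 2: the limit is not random.} By Helly's selection theorem, along a subsequence $S_j(0,y)\to e^{-w(y)}$ for all $y$, where $w:\R\to[0,\infty]$ is increasing. We claim that
\begin{equation}\label{E:det}
\xi_j(y)\to e^{-w(y)}\quad\text{in probability, for almost every }y.
\end{equation}
If $w(y)$ is $0$ or $\infty$, this holds because $0\leq\xi_j\leq1$. For any other $y$, \eqref{E:cube} shows that $[0,1]\times\{y\}\subset\Omega_{j,j}$ for large $j$. The bounds \eqref{E:c} are summable, so for almost every such $y$ there is a $t$ with $\Var(\xi_j(y)^{e^t})\to0$. The map $z\mapsto z^{e^{-t}}$ is uniformly continuous on $[0,1]$, so $\Var\xi_j(y)\to0$ as well. This proves \eqref{E:det}.

\emph{Step 3: the limit is a power law.} By \eqref{E:det}, $S_j(t,y)\to\exp(-e^tw(y))$ for all $t$ and almost all $y$. Put
\[
h(t)=\int_\R\eta\big(\exp(-e^tw(y))\big)\,dy .
\]
The integrand of \eqref{E:a} converges almost everywhere to that of $h(t)$, so $h\leq1$ on $[0,1]$ by Fatou's lemma. Since the sets $\Omega_{j,l}$ are uniformly bounded, \eqref{E:b} and bounded convergence give $\int_0^1h\geq1-4\cdot2^{-l}$ for every $l$. So $h=1$ almost everywhere on $[0,1]$.

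Let $\tau$ be the image under $w$ of Lebesgue measure on $\{0<w<\infty\}$. We have shown that $\int e^{-\lambda u}u\,\tau(du)=1/\lambda$ for almost every $\lambda\in[1,e]$, and hence for every $\lambda>1$ by analyticity. The uniqueness theorem for Laplace transforms gives $\tau(du)=du/u$. Thus $\{y:u_1<w(y)\leq u_2\}$ has length $\ln(u_2/u_1)$ whenever $0<u_1<u_2$. As $w$ is increasing, this forces $w(y)=e^{y-y_0}$ for some $y_0\in\R$.

Since $\xi_j$ is monotone and $w$ is continuous, \eqref{E:det} holds for every $y$. Take $y=y_0+\ln u$, $\lambda_j=e^{t_j}$ and $r_j=e^{m(t_j)+c_jy_0}$. Then $-\lambda_j\ln\big(1-\mu_j(B(X^{(j)},r_ju^{c_j}))\big)\to u$ in probability, and the lemma follows because $\lambda_j\to\infty$.
\end{proof}

We stay on this subsequence, divide the $j$th metric by $r_j$, and put $\nu_j=\lambda_j\mu_j$ and $\beta_j=1/c_j$. The next lemma finds a point where the power law holds and is also shared by nearly all the neighbouring mass.

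\begin{lemma}\label{L:centre}
Suppose the $\beta_j$ are bounded. Then for large $j$ there are numbers $L_j\to\infty$, Borel sets $G_j$ and points $x_j\in G_j$ such that
\begin{enumerate}
\item $|\nu_j(B(x,r))-r^{\beta_j}|\leq1/L_j$ whenever $x\in G_j$ and $r^{\beta_j}\leq L_j$,
\item $\nu_j\big(B(x_j,L_j^{c_j})\setminus G_j\big)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C=\sup_j2^{\beta_j}$ and fix $L\geq1$. Let $G$ be the set of $x$ with $|\nu_j(B(x,u^{c_j}))-u|\leq1/L$ for all $0<u<2CL$. It is a Borel set, since by right continuity it suffices to test rational $u$. Lemma~\ref{L:power} on a finite grid and monotonicity in $u$ give $\mu_j(G)\to1$.

Put $R=L^{c_j}$. For any $z$, the set $B(z,R)\cap G$ is either empty or contained in $B(x,2R)$ for some $x\in G$, so its $\nu_j$-measure is at most $CL+1$. By Fubini's theorem,
\[
\int_G\nu_j(B(x,R)\setminus G)\,d\mu_j(x)=\int_{G^c}\nu_j(B(z,R)\cap G)\,d\mu_j(z)\leq(CL+1)\mu_j(G^c).
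\]
The right side tends to $0$. For all large $j$, some $x\in G$ therefore has $\nu_j(B(x,R)\setminus G)\leq1/L$. Now let $L=L_j$ increase sufficiently slowly.
\end{proof}

We will use Marstrand's theorem \cite{Mar}, \cite[Theorem 14.10]{Mat} in the following form. If $\alpha>0$ and $\nu$ is a nonzero Radon measure on $\R^N$ such that $\lim_{r\to0}r^{-\alpha}\nu(B(z,r))$ exists and is positive and finite for $\nu$-almost every $z$, then $\alpha$ is an integer.

\begin{theorem}\label{T:gap} (The Dimension Gap)
Let $0<\varepsilon<1$, and consider atomless random variables $X$ with $\rho^*(X)<\infty$.
\begin{enumerate}
\item There is $\delta=\delta(\varepsilon)>0$ such that $\rho^*(X)\geq(1+\delta)/\alpha(X)$ for every such $X$ in a separable metric space with $\alpha(X)\leq1-\varepsilon$.
\item There is $\delta=\delta(N,\varepsilon)>0$ such that $\rho^*(X)\geq(1+\delta)/\alpha(X)$ for every such $X$ in Euclidean space $\R^N$ with $\dist(\alpha(X),\{1,\dots,N\})\geq\varepsilon$.
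\end{enumerate}
\end{theorem}

\begin{proof}
If either part fails, Theorem~\ref{T:dim} provides a sequence satisfying its hypotheses and \eqref{E:near}. We have $\beta_j\leq\alpha(X^{(j)})$, and this is at most $1$ in the first case and $N$ in the second. So Lemma~\ref{L:centre} applies.

(1) Here $\beta_j\leq1-\varepsilon$. Choose $u\in(0,1)$ with $s:=u^{1/(1-\varepsilon)}<u/4$, and put $s_j=u^{c_j}\leq s$ and $R_j=(1+u/4)^{c_j}$. The $\nu_j$-measure of $B(x_j,R_j)\setminus B(x_j,1)$ tends to $u/4$, so for large $j$ this set contains a point $z_j\in G_j$. The ball $B(z_j,s_j)$ has measure $u+o(1)$ and lies in $B(x_j,R_j+s_j)\setminus B(x_j,1-s_j)$. Since $\beta_j\leq1\leq R_j$,
\begin{align*}
u&\leq(R_j+s_j)^{\beta_j}-(1-s_j)^{\beta_j}+o(1)\\
&\leq(1+u/4)(1+s)-(1-s)+o(1)\leq u/4+3s+o(1).
\end{align*}
This contradicts $s<u/4$.

(2) After passing to a subsequence, $\beta_j$ and $\alpha(X^{(j)})$ have a common limit $\alpha\leq N$, and $\alpha\geq1$ by part (1). Translate so that $x_j=0$. Then $\nu_j(B(0,r))\to r^\alpha$ for every $r$, so a subsequence of the $\nu_j$ converges vaguely to a nonzero Radon measure $\nu$. By Lemma~\ref{L:centre}(2), the restrictions of $\nu_j$ to $G_j$ have the same limit. Every $z$ in the support of $\nu$ is therefore a limit of points $z_j\in G_j$. For $0<\theta<r$, vague convergence and Lemma~\ref{L:centre}(1) give
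\[
(r-\theta)^\alpha=\lim_j\nu_j(B(z_j,r-\theta))\leq\nu(B(z,r))\leq\lim_j\nu_j(B(z_j,r+\theta))=(r+\theta)^\alpha .
\]
So $\nu(B(z,r))=r^\alpha$ for all $r>0$ and all $z$ in the support. By Marstrand's theorem $\alpha\in\{1,\dots,N\}$, which is a contradiction.
\end{proof}

\section{The Slide Numbers of a Density}\label{S:density}

To see that the preceding theorems are sharp, we compute $\rho_n(X)$ when $X$ has a density. The limit law of a rescaled nearest neighbour distance is classical and underlies the entropy estimator of Kozachenko and Leonenko \cite{KL}. General laws of large numbers for sums of local terms are given in \cite{PY}, and logarithmic moment conditions of the kind below were used for the average of the $\ln d_i$ by Devroye and Gy\"orfi \cite{DG}. Since the $\rho_n$ also involve the ranks of the $d_i$, we give a direct proof.

\begin{theorem}\label{T:density}
Let $X$ have a density $p$ on $\R^N$, and suppose that $\E(\ln^+|X|)^q$ and $\E(\ln^+p(X))^q$ are finite for some $q>n$. Let $W$ be a standard exponential variable independent of $X$, and let $g$ be the decreasing function on $(0,1)$ with the distribution of $Z=\ln W-\ln p(X)$. Then $\rho_n(X)$ exists and equals $N^{-n}\Lambda_n(g)$. In particular,
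\begin{equation}\label{E:rho1}
\rho_1(X)=\frac1N\int_\R\eta\big(\E\exp(-p(X)e^z)\big)\,dz,
\end{equation}
and this equals $1/N$ if and only if $X$ is uniform on a set of finite volume.
\end{theorem}

\begin{proof}
Let $v$ be the volume of the unit ball and $Z_{k,i}=\ln(kvd_i^N)$. Let $g_k$ be the decreasing step function formed from the $Z_{k,i}$, so that $\rho_n(U_k)=N^{-n}\Lambda_n(g_k)$. If $kvr^N=e^z$, then Lebesgue's differentiation theorem and bounded convergence give
\[
\PP(Z_{k,1}>z)=\E\big(1-\mu(B(X,r))\big)^{k-1}\to\E\exp(-p(X)e^z)=\PP(Z>z).
\]
By Lemma~\ref{L:GC}, the empirical distribution functions have the same limit in probability. Hence $g_k(x)\to g(x)$ in probability at each continuity point $x$ of $g$.

Next we bound the tails. Let $z>0$. If $kvr^N=e^{-z}$, conditioning on $X_2$ shows that $\PP(p(X_1)\leq e^{z/2},\,|X_1-X_2|\leq r)\leq e^{z/2}vr^N$. A union bound gives
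\[
\PP(Z_{k,1}\leq-z)\leq\PP(p(X)>e^{z/2})+e^{-z/2}.
\]
Now let $kvr^N=e^z$ and $R=e^{z/(2N)}$. If $r>2R$, then $d_1>r$ forces $|X_1|>R$ or $|X_2|>R$. If $r\leq2R$, a comparison of volumes shows that at most $(4R/r)^N$ sample points in $B(0,R)$ have $d_i>r$. In both cases,
\[
\PP(Z_{k,1}>z)\leq2\,\PP(|X|>e^{z/(2N)})+4^Nve^{-z/2}.
\]
So $\E\int|g_k|^q=\E|Z_{k,1}|^q$ is bounded. It follows that $g\in L^q$ and, by uniform integrability, that $\E\int|g_k-g|^{q'}\to0$ for $n<q'<q$. The continuity of $\Lambda_n$ on $L^{q'}$ gives the limit, and \eqref{E:cre} gives \eqref{E:rho1}.

Finally, $\int_\R\eta(\exp(-ce^z))\,dz=1$ for every $c>0$. Since $\eta$ is strictly concave, the integral in \eqref{E:rho1} equals $1$ exactly when $p(X)$ is almost surely constant.
\end{proof}

The next result contains \cite[Conjecture 2]{R15}, which is the case of a cube.

\begin{corollary}\label{C:cube}
If $X$ is uniform on a bounded subset of $\R^N$ of positive volume, then $\rho_1(X)=1/N$ and $\rho_n(X)=(-1)^{n+1}(n-1)!\,(n-1)\zeta(n)/N^n$ for $n>1$.
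\end{corollary}

\begin{proof}
Up to an additive constant, $g(x)=\ln(-\ln x)$. For this function $A(t)=\Gamma(1+t)$ and $B(t)=t\Gamma(1+t)$. Now use \eqref{E:sigma} and $(\ln\Gamma)^{(n)}(1)=(-1)^n(n-1)!\,\zeta(n)$ for $n>1$, as in \cite[Theorem 6]{R15}.
\end{proof}

\begin{corollary}\label{C:sharp}
Let $0<\alpha<\infty$. There is an atomless $X$ in some separable metric space with $\rho_1(X)=1/\alpha$ and $\alpha(X)=\alpha$ if and only if $\alpha\geq1$. There is such an $X$ in $\R^N$ if and only if $\alpha\in\{1,\dots,N\}$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{T:gap}. For integer $\alpha\leq N$, take $X$ uniform on an $\alpha$-dimensional cube. For real $\alpha\geq1$, take $X$ uniform on $[0,1]$ with the metric $|x-y|^{1/\alpha}$. This change of metric divides each $\ln d_i$, and hence $\rho_1$, by $\alpha$, while it multiplies local and Hausdorff dimensions by $\alpha$.
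\end{proof}

\section{Applications to Fractals and the Normal Distribution}\label{S:app}

Table 2 of \cite{R15} proposes exact values of $\rho_1$ for three distributions that are not uniform on a cube. We now show that none of these values is the limit under independent sampling.

\begin{corollary}\label{C:fractal}
Let $0<s<N$ with $s$ not an integer. There is $\delta=\delta(N,s)>0$ such that $\rho^*(X)\geq(1+\delta)/s$ for every atomless $X$ in $\R^N$ that gives positive probability to a Borel set of Hausdorff dimension $s$.
\end{corollary}

\begin{proof}
We may assume $\rho^*(X)<\infty$, so $\alpha(X)\leq s$. Let $\varepsilon$ be half the distance from $s$ to the integers. If $\alpha(X)\leq s-\varepsilon$, then $\rho^*(X)\geq1/(s-\varepsilon)$ by Theorem~\ref{T:dim}. Otherwise Theorem~\ref{T:gap}(2) applies.
\end{proof}

So no atomless distribution on the Cantor set has $\rho_1=\ln3/\ln2\approx1.5850$, and none on the Sierpinski triangle has $\rho_1=\ln2/\ln3\approx0.6309$. The simulated means in \cite{R15} are $1.6014$ and $0.6344$, and both lie on the side predicted by Corollary~\ref{C:fractal}. The second was obtained from the Chaos Game, whose dependent samples are not covered by our theorems.

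For the normal distribution, the simulated mean is $1.2664$ and the proposed limit is $4/\pi=1.2732\ldots$.

\begin{proposition}\label{P:normal}
If $X$ is a real normal variable, then $\rho_1(X)$ exists and $1<\rho_1(X)<1.272$.
\end{proposition}

\begin{proof}
We may take $X$ standard. By Theorem~\ref{T:density}, $1<\rho_1(X)=\int\eta(V(z))\,dz$, where $V(z)=\PP(Z>z)$ and $Z=\ln W+X^2/2$. This variable has mean $\frac12-\gamma$, where $\gamma$ is Euler's constant, and variance $\frac{\pi^2}6+\frac12$. Since $\E e^{-jX^2/2}=(j+1)^{-1/2}$, we have $1-V(z)=\sum_{j\geq1}(-1)^{j+1}e^{jz}/(j!\sqrt{j+1})$. Put $T(c)=\int(z-c)_+V(z)\,dz$. Then
\begin{align*}
T(c)&=\tfrac12\E(Z-c)^2-\int_{-\infty}^c(c-z)(1-V(z))\,dz\\
&=\frac12\Big(\frac{\pi^2}6+\frac12+\big(\tfrac12-\gamma-c\big)^2\Big)-\sum_{j\geq1}\frac{(-1)^{j+1}e^{jc}}{j^2\,j!\sqrt{j+1}} .
\end{align*}
For $c\leq0$ the series alternates with decreasing terms, so keeping four terms gives an upper bound for $T(c)$. We find
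\[
T(-3)<5.3088,\qquad T(-1)<1.2475,\qquad T(0)<0.4325 .
\]
The tangent line to $\eta$ at $e^{-u}$ gives $\eta(V)\leq uV+e^{-u}-V$. We apply this with
\[
u(z)=0.1(z+3)_++0.3(z+1)_++0.7z_+ .
\]
The bounds on $T$ give $\int uV\,dz<1.2079$, and
\[
\int_\R(e^{-u}-V)\,dz=-3+\frac{1-e^{-0.2}}{0.1}+\frac{e^{-0.2}-e^{-0.6}}{0.4}+\frac{e^{-0.6}}{1.1}-\E Z<0.0637 .
\]
The sum of these two bounds is less than $1.272$.
\end{proof}

A large sample test of normality based on $\rho_1$ should therefore use the value of the integral \eqref{E:rho1} in place of $4/\pi$.

\section{Conclusions and Future Work}\label{S:conclusion}

For independent samples, a limiting value of $1/\rho_1$ is always a lower bound for the Hausdorff dimension. In Euclidean space this bound is exact for cubes and is strict at every non-integer dimension. The constants $\delta$ in Theorem~\ref{T:gap} come from a compactness argument, so we have no numerical values for them. It would be useful to know how quickly the gap closes as the dimension approaches an integer.

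We have not decided whether $\rho_1(U_k)$ converges at all for the natural measures on the Cantor set and the Sierpinski triangle, where the discrete scaling may produce a small oscillation in $\ln k$. Theorem~\ref{T:density} gives an exact expression for $\rho_2$ of a normal variable, but we have not determined whether it equals the value $-1$ proposed in \cite{R15}. Finally, the financial applications in \cite{R15} use overlapping blocks of consecutive returns, and extending the dimension inequality to such dependent samples is a natural next step.

\end{document}
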